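# On the Price of Forgetting in Online Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Window-smoothed local regret is the standard benchmark in online nonconvex optimization. An agent that keeps all $w$ losses of the window can make it $\mathcal O(T/w^2)$. We determine what is achievable when only $m$ losses can be kept. For every $m\le 0.99w$, the dimension-free minimax regret under a function variation budget $V$ is
$$\Theta\big(\min\{T/m^{2/3},\ wV/m^{5/3}\}\big),$$
with no logarithmic gap. The lower bound allows any rule for selecting the stored losses, unlimited computation on them, and a summary of the discarded losses whose size is exponential in the dimension. In particular, discarding one percent of the window raises the worst-case regret from $T/w^2$ to $T/w^{2/3}$. The rate $T/m^{2/3}$ is attained with a single gradient call per round, so further oracle calls cannot replace the missing memory.

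## 1 Introduction

In online nonconvex optimization, an agent chooses points $x_1,x_2,\dots$ while smooth losses $f_1,f_2,\dots$ are revealed. Since global minimization is intractable, Hazan et al. (2017) proposed to measure how close $x_t$ is to being stationary for the average of the last $w$ losses. They showed that the optimal value of this local regret is of order $T/w^2$. Their algorithm, and its successors in Hallak et al. (2021) and Guan et al. (2023), revisit every loss in the window.

Guan et al. (2024) regarded this access as impractical and allowed one oracle call to the current loss. They also removed the window, and obtained tight bounds for linear-span algorithms in terms of the function variation. Without the window, however, the regret is linear whenever the losses keep changing at a constant rate. Their work leaves open whether the window had to be given up together with the access to old losses, and it asks for variation-dependent bounds on the smoothed regret. This leads to two questions.

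- *Q1: How small can the window-smoothed regret be if only $m$ past losses can be revisited, and how does it depend on the function variation?*
- *Q2: Can the optimal regret be reached with a single oracle call per round?*

### 1.1 OUR CONTRIBUTIONS

We consider buffers of size $m\le(1-\delta)w$, for any fixed $\delta>0$.

- **Full-information replay.** The agent may inspect its stored losses without restriction. We prove that the minimax regret is $\Theta(\min\{Tm^{-2/3},wVm^{-5/3}\})$. A random sample of $m$ losses estimates the gradient at any fixed point with squared error $\mathcal O(1/m)$, which suggests the rate $T/m$. That rate is unattainable, because every way of searching for a stationary point overfits the buffer.

- **Single oracle replay.** One gradient call per round gives regret $\mathcal O(T/m^{2/3})$. This is optimal, whatever the number of calls, whenever $V\ge mT/w$.

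- **No replay.** With the exact-gradient feedback of Guan et al. (2024), the minimax smoothed regret is $\Theta(\min\{T,wV\})$, already on $\mathbb R^d$ with $d=\mathcal O(\log w)$. Thus smoothing makes their problem harder by a factor of $w$, until the regret becomes linear.

### 1.2 RELATED WORK

**Online nonconvex optimization:** Aydore et al. (2019) avoid revisiting old losses by changing the benchmark to an average of gradients taken at past iterates. Jia et al. (2026) prove tight unsmoothed and smoothed bounds for bilevel problems, with access to the whole window. Hallak (2026) lists repeated access to past gradients among the drawbacks of smoothed regret. These works do not quantify the effect of a limited buffer.

**Memory in continual learning:** Chen et al. (2022) prove memory lower bounds for continual PAC learning by communication arguments. Our reduction from the online problem is in the same spirit, and uses the index problem of one-way communication (Kremer et al., 1999).

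**Lower bounds for stationary points:** Carmon et al. (2020), Arjevani et al. (2023) and Peng et al. (2026) bound the number of oracle calls. Their results do not apply to an agent that sees its functions in full, a distinction emphasized by Foster et al. (2019). Like Peng et al., we spread a weak signal over all components.

**Adaptive data analysis:** Our hard instance gradually identifies the stored losses and withholds information from them. This idea comes from interactive fingerprinting (Hardt & Ullman, 2014; Steinke & Ullman, 2015), where an analyst reacts to the learner's answers. Here the whole interaction has to be built into fixed smooth functions that the agent can read. Exponentially large families of hidden directions were used earlier by Feldman (2016) to make empirical risk minimization overfit.

## 2 PRELIMINARY

The agent plays in a known closed convex set $\mathcal K\subseteq\mathbb R^d$, as in Hazan et al. (2017). The losses are fixed in advance, and $f_t=0$ for $t\le0$. We normalize the usual constants to one.

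**Assumption 1.** *Each loss $f:\mathbb R^d\to\mathbb R$ satisfies $|f|\le1$ and is $1$-smooth, that is, $\nabla f$ is $1$-Lipschitz.*

Write $\|\cdot\|_\infty$ for the supremum norm on $\mathbb R^d$. One gradient step shows that a $\beta$-smooth function $u$ satisfies $\|\nabla u\|^2\le4\beta\|u\|_\infty$. Under Assumption 1, therefore,
$$\|\nabla f\|\le2,\qquad \|\nabla f-\nabla f'\|^2\le8\|f-f'\|_\infty. \tag{1}$$

The projected gradient is $G_F(x)=2\big(x-\Pi_{\mathcal K}(x-\frac12\nabla F(x))\big)$. It equals $\nabla F(x)$ when $\mathcal K=\mathbb R^d$. We use two standard facts (Beck, 2017, Chapters 6 and 10):
$$\|G_F-G_{F'}\|\le\|\nabla F-\nabla F'\|,\qquad \|G_{cF}\|\ge c\|G_F\|\quad(0<c\le1). \tag{2}$$
The **local regret** and the **function variation** constraint are
$$\mathfrak R_w(T)=\sum_{t=1}^T\|G_{F_t}(x_t)\|^2,\qquad F_t=\frac1w\sum_{i=t-w+1}^tf_i,\qquad \sum_{t=1}^T\|f_t-f_{t-1}\|_\infty\le V.$$
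We assume $T\ge2w$ and $V\ge1$. The budget $V$ corresponds to $1+V_T$ in Guan et al. (2024).

In round $t$ the agent plays $x_t$ and then gains access to $f_t$. It keeps at most $m$ of its accessible losses in a **buffer**, chosen by any rule, and loses access to the others forever. It knows $t$ and has a read-only random seed. We consider two kinds of access.

- **Full-information agents** may compute anything from the accessible losses. Besides the buffer, they carry at most $b$ bits between rounds.
- **Oracle agents** make at most $k$ value-and-gradient calls per round to the accessible losses. They may remember all answers.

The single gradient oracle setting of Guan et al. (2024) is the case $k=1$, $m=0$, $\mathcal K=\mathbb R^d$. Constants in our lower bounds depend only on $\delta$. Those in our upper bounds are universal.

## 3 ONLINE NONCONVEX OPTIMIZATION WITH FULL-INFORMATION REPLAY

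### 3.1 LOWER BOUND ON LOCAL REGRET

**Theorem 1.** *Let $\delta\in(0,1)$, $w\ge8/\delta$, $1\le m\le(1-\delta)w$, $b\ge0$ and $k\ge1$. There is a closed convex $\mathcal K\subseteq\mathbb R^d$, with $d\le\exp(\mathcal O(m^{10}))+\mathcal O(\log(b+kw))$, such that for every randomized agent of either kind, some sequence satisfying Assumption 1 and the variation constraint gives*
$$\mathbb E[\mathfrak R_w(T)]\ge\Omega\big(\min\{Tm^{-2/3},\ wVm^{-5/3}\}\big).$$

The main ingredient is a statement about finite sums. Let $\varphi_1,\dots,\varphi_n$ be random functions satisfying Assumption 1, with average $\bar\varphi$. Call them **$(\delta,\gamma)$-hard** on $\mathcal K_0$ if, for every $S\subseteq[n]$ with $|S|\le(1-\delta)n$ and every $x\in\mathcal K_0$ computed from $(\varphi_i)_{i\in S}$,
$$\Pr\big(\|G_{\bar\varphi}(x)\|\le\gamma\ \big|\ (\varphi_i)_{i\in S}\big)\le\tfrac14\quad\text{almost surely.}$$

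**Theorem 2.** *For every $\delta\in(0,1)$ there is $c>0$ such that, for every $n$, a $(\delta,cn^{-1/3})$-hard family of $n$ functions exists on a closed convex set of dimension $\exp(\mathcal O(n^{10}))$.*

Thus complete knowledge of 99 percent of the components improves on one pass of variance-reduced gradient descent by at most a constant factor.

*Proof Outline of Theorems 1 and 2.* Full proofs are in Appendices A.1–A.5. Let $p=n^{-1/3}$. We build a tree in which each node has a hidden direction, seen by each component with strength $p$. An edge is a guess of that direction. A good guess must correlate with the noise of $\Omega(p^{-2})$ stored components, and below that edge those components receive unrelated directions. The agent can therefore make only $\mathcal O(p^2n)=\mathcal O(1/p)$ good guesses along a path.

We then construct functions, with values and smoothness $\mathcal O(1/p)$, whose average is nearly stationary only at points encoding paths that the agent cannot find. Rescaling gives Theorem 2. For Theorem 1, each loss contains many independent copies of the family, and a later loss selects one copy after the buffer has been chosen. $\square$

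### 3.2 LOCAL REGRET OF ANCHORED REPLAY

Our algorithms use the recursive gradient estimator of Nguyen et al. (2017) and Fang et al. (2018), in the projected form of Wang et al. (2019). An **epoch of length $q$** starts at $z_0$ and uses independent random functions $\tilde f$ with mean $F$. It takes $q$ steps
$$z_{j+1}=\Pi_{\mathcal K}(z_j-v_j/2).$$
Here $v_0$ averages $\nabla\tilde f(z_0)$ over $q^2$ samples, and $v_j-v_{j-1}$ averages $\nabla\tilde f(z_j)-\nabla\tilde f(z_{j-1})$ over $4q$ fresh samples. We call $z_0,\dots,z_{q-1}$ its iterates. An epoch uses at most $5q^2$ samples and $9q^2$ gradients.

---
**Algorithm 1** Anchored Replay ($m\ge10$)

**Input:** $q=\lfloor(m/10)^{1/3}\rfloor$ and $\ell=\lceil4w/m\rceil$. Write $i^*=\ell\lfloor i/\ell\rfloor$.
Draw $5q^3$ independent uniform residues modulo $w$.
**for** $t=1,\dots,T$ **do**

1. For $i\in[t-w,t-1]$, hold the anchor $f_{i^*}$, and hold $f_i$ if its residue was drawn.
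2. Minimize $A_t=\frac1w\sum_{i=t-w}^{t-1}f_{i^*}$ over $\mathcal K$ to accuracy $1/T$.
3. From that point run $q$ consecutive epochs, using one sample $A_t+f_i-f_{i^*}$ for each drawn residue.
4. Play a uniformly random iterate.

**end for**

---

For $m<10$, play a $1/T$-minimizer of $f_{t-1}$.

**Theorem 3.** *Let $1\le m\le w$. Under Assumption 1, for every $d$ and $\mathcal K$, this full-information agent uses $b=0$, does not need to know $V$, and satisfies*
$$\mathbb E[\mathfrak R_w(T)]\le\mathcal O\big(\min\{Tm^{-2/3},\ wVm^{-5/3}\}\big).$$

The proof is in Appendix A.6. Theorems 1 and 3 together give the minimax rate in the abstract.

## 4 ONLINE NONCONVEX OPTIMIZATION WITH SINGLE ORACLE REPLAY

### 4.1 LOWER BOUND WITHOUT CONSTRAINTS

The sharp exponent in Theorem 1 uses a constraint set of large dimension. A weaker exponent needs neither constraints nor large dimension, and it is tight for bounded buffers.

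**Theorem 4.** *In the setting of Theorem 1, the bound $\Omega(\min\{T/m,\,wV/m^2\})$ holds with $\mathcal K=\mathbb R^d$ and $d=\mathcal O(\log(b+kw))$. For oracle agents with $m=0$ and $w\ge16$, the minimax regret in this dimension is $\Theta(\min\{T,wV\})$, and online gradient descent attains it.*

The proof is in Appendix B.1.

### 4.2 LOCAL REGRET WITH ONE GRADIENT PER ROUND

Algorithm 1 uses global minimization. The next algorithm needs only gradients and projections.

---
**Algorithm 2** Single Oracle Replay ($m\ge30$)

**Input:** $q=\lfloor(m/30)^{1/3}\rfloor$ and $\tau=\lceil w/q\rceil$. Phase $s\ge0$ consists of rounds $s\tau+1,\dots,(s+1)\tau$.
For each $s\ge1$, draw in advance $5q^2$ independent uniform indices in $(s\tau-w,s\tau]$. Keep these losses until phase $s$ ends. Play any point of $\mathcal K$ in phases $0$ and $1$.
**for** $s=1,2,\dots$ **do**

1. During phase $s$, run one epoch on $F_{s\tau}$ from the previous endpoint, making at most one call per round.
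2. During phase $s+1$, play a uniformly random iterate of that epoch.

**end for**

---

**Theorem 5.** *Let $30\le m\le w$. Under Assumption 1, Algorithm 2 is an oracle agent with $k=1$ and satisfies $\mathbb E[\mathfrak R_w(T)]\le\mathcal O(T/m^{2/3})$.*

For $1\le m<30$ the bound holds for any agent. By Theorem 1 it is optimal whenever $m\le(1-\delta)w$ and $V\ge mT/w$. The proof is in Appendix B.2.

## 5 CONCLUSION

We determined the minimax window-smoothed local regret, up to constants, for every buffer that omits a fixed fraction of the window. On arbitrary sequences, one gradient call per round attains it. Three cases remain open: buffers of size $w-o(w)$, the sharp exponent for bounded losses without constraints or in polynomial dimension, and the optimal rate for oracle agents with large buffers when $V\ll mT/w$.

## Supplementary Materials

## A PROOFS OF SECTION 3

In Appendices A.1–A.3, $n$ exceeds a threshold depending on $\delta$. The constants $c,C>0$ depend only on $\delta$.

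### A.1 ENCODING DIRECTIONS BY LABELS

Set
$$p=n^{-1/3},\qquad \eta=\delta^3/1000,\qquad D=n^5,\qquad Q=2^L\in[n^9,2n^9].$$
The letter $I$ ranges over the dyadic intervals of $[Q]$, and $I_0,I_1$ are the halves of $I$. For $|I|=2^j$, put
$$\omega_I=|I|/Q,\qquad \alpha_I=(j+2)^{-2}.$$
Let $\theta_I=\alpha_I$, except that $\theta_{[Q]}=1$. Then $\sum_I\omega_I\alpha_I\le1$ and $\sum_I\omega_I\theta_I\le2$.

A **label** on $I$ is a vector $v\in\{\pm1\}^I$. Given $g_1,\dots,g_Q\in\mathbb R^D$, it encodes $\hat v=|I|^{-1}\sum_{l\in I}v_lg_l$.

A **configuration** is a partition of $[n]$ into classes, together with an orthonormal system in $\mathbb R^D$ consisting of one vector $\xi_i$ per index and one vector $u_P$ per class. Let $P(i)$ be the class of $i$, and define
$$z_i=\xi_i+pu_{P(i)},\qquad \bar u=\frac1n\sum_iu_{P(i)},\qquad a_i(v)=\frac1p\operatorname{clip}_I\langle\hat v,z_i\rangle,$$
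where $\operatorname{clip}_I$ is the projection onto $[-B\alpha_I^4,B\alpha_I^4]$. Let $\bar a=\frac1n\sum_ia_i$ and
$$\varepsilon_I=\max_{v\in\{\pm1\}^I}|\bar a(v)-\langle\hat v,\bar u\rangle|.$$

**Lemma 1.** *There are a constant $B=B(\delta)$ and vectors $g_l$ with the following properties.*

*(i) For every unit vector $z$, $\ \big|\frac1Q\sum_l|\langle g_l,z\rangle|-1\big|\le\eta$ and $\frac1Q\sum_l\langle g_l,z\rangle^2\le4$. In particular, $\|\hat v\|\le1+\eta$ for labels on $[Q]$.*

*(ii) For every configuration, $\mathcal E:=\sum_I\omega_I\varepsilon_I\le\eta$.*

*Proof.* Draw the $g_l$ independently from $N(0,\frac\pi2I_D)$. By symmetrization and contraction, the supremum of the first expression in (i) has mean $\mathcal O(\sqrt{D/Q})$. Together with the usual bound on the norm of a Gaussian matrix, this gives (i) with probability $1-o(1)$.

Fix a configuration and an interval with $|I|=2^j$, and condition on all $\langle g_l,u_P\rangle$. For fixed $v$ we have $\langle\hat v,z_i\rangle=Z+t$, where $Z$ is a centered Gaussian of variance at most $2^{1-j}$ and
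$$|t|\le pM_i,\qquad M_i=|I|^{-1}\sum_{l\in I}|\langle g_l,u_{P(i)}\rangle|.$$
The function $t\mapsto t-\mathbb E\operatorname{clip}_I(Z+t)$ vanishes at $0$. Its derivative is
$$\Pr(|Z+t|>B\alpha_I^4)\le\frac{2^{1-j}+t^2}{B^2\alpha_I^8}.$$
Hence, uniformly in $v$, the conditional mean of $a_i(v)$ is within $M_i(2^{1-j}+p^2M_i^2)/(B^2\alpha_I^8)$ of $\langle\hat v,u_{P(i)}\rangle$. Also $\mathbb EM_i^3=\mathcal O(1)$.

The functions $a_i$ are conditionally independent. With independent signs $\epsilon_i$, symmetrization and contraction bound the expected maximal deviation of $\bar a$ from its conditional mean by
$$\frac4p\,\mathbb E\max_v\Big|\Big\langle\hat v,\frac1n\sum_i\epsilon_iz_i\Big\rangle\Big|=\frac4p\,\mathbb E\Big\|\frac1n\sum_i\epsilon_iz_i\Big\|\le\frac{6}{p\sqrt n}.$$
Therefore, with a universal implied constant,
$$\mathbb E\,\mathcal E\le\mathcal O(1)\sum_{j=0}^L\Big(\frac{(2^{-j}+p^2)(j+2)^{16}}{B^2}+n^{-1/6}\Big)\le\frac\eta4$$
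for large $B$ and $n$.

As a function of $(g_l)_l$, the quantity $\mathcal E$ is Lipschitz with constant $\mathcal O(L/(p\sqrt Q))\le n/\sqrt Q$. Gaussian concentration gives $\Pr(\mathcal E>\eta/2)\le e^{-cn^7}$. There is a set of $\exp(\mathcal O(nD\log n))$ configurations that approximates every configuration to within $1/n$ in each vector. Under (i), such a perturbation changes $\mathcal E$ by $\mathcal O(L/(pn))\le\eta/2$. A union bound proves (ii). $\square$

We fix these $g_l$ from now on.

### A.2 A TREE THAT TRACES THE STORED COMPONENTS

Set
$$\rho=\frac1{6n^2},\qquad K=\Big\lceil\frac{400}{\delta^2p}\Big\rceil+1,\qquad N=\Big\lceil\frac{4K}\delta\Big\rceil+1.$$
A **word** $h$ is a sequence of at most $N$ letters $(v,s)$, where $v$ is a label on $[Q]$ and $s\in[6n]$. The children of $h$ are the words $h(v,s)$.

We attach a configuration to each word, in order of length. The empty word has a single class. Given its partition, each word draws its orthonormal system uniformly and independently. We write $z_{i,h}$ and $a_{i,h}$ for the resulting objects. At the step from $h$ to $h(v,s)$, index $i$ has the **score** $X_i=\langle\hat v,z_{i,h}\rangle$, and three things happen.

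- Each class is split according to the value of $\lfloor n(X_i+s\rho)\rfloor$.
- Index $i$ earns a **credit** if $X_i\ge\delta p/4$.
- Index $i$ is **flagged** if $X_i+s\rho$ is within $\rho$ of $\frac1n\mathbb Z$.

Define
$$U_i(h)=1+\frac4\delta\min\{K,\text{credits of $i$ along $h$}\}-|h|-\frac N\delta\,\mathbf 1\{i\text{ is flagged along }h\},$$
and $U=\frac1n\sum_iU_i$. Then $|U_i|\le C/p$, $U(\emptyset)=1$, and $U(h)\le0$ when $|h|=N$. The functions $U_i$ and $a_{i,h}$ depend only on the vectors $(z_{i,h})_h$ of index $i$.

A word is **live** if one of its classes contains at least $\delta n$ indices with fewer than $K$ credits. It is **terminal** if $U(h)>0$ and it is not live.

**Lemma 2.** *Let $h$ be live with $U(h)>0$. Let $v$ be a label on $[Q]$ with $\langle\hat v,\bar u\rangle\ge\|\bar u\|-112\eta$ in the configuration of $h$. Then $U(h(v,s))\ge U(h)+1$ for at least half of the shifts $s$.*

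*Proof.* Let $P$ be the class that makes $h$ live. Then $1\ge\|\bar u\|\ge\langle\bar u,u_P\rangle\ge\delta$, so
$$\big\|\hat v-\bar u/\|\bar u\|\big\|^2\le(1+\eta)^2-1+224\eta/\delta\le\delta^2/4.$$
Thus $\langle\hat v,u_P\rangle\ge\delta/2$. By Bessel's inequality, at most $64/(\delta p)^2\le\delta n/2$ indices have $\langle\hat v,\xi_i\rangle<-\delta p/4$. So at least $\delta n/2$ indices below the cap earn a credit.

Each index is flagged by at most three shifts, so at least half of the shifts flag nobody. For these shifts, $U$ increases by at least $2-1$. $\square$

**Lemma 3.** *Let $|S|\le(1-\delta)n$ and let $\mathcal Z=(z_{i,h})_{i\in S,\,h}$. For every word $h$, $\ \Pr(h\text{ is terminal}\mid\mathcal Z)\le1/8$.*

*Proof.* Call the indices outside $S$ outsiders. At each word,
$$\langle z_i,z_{i'}\rangle=\mathbf 1\{i=i'\}+p^2\,\mathbf 1\{P(i)=P(i')\}. \tag{3}$$
Given all shorter words, $(z_i)_{i\in S}$ is uniform among tuples with this Gram matrix. The matrix depends only on the partition restricted to $S$, which is determined by the vectors of $S$ at earlier prefixes. We may therefore generate all of $\mathcal Z$ first, and then the outsiders' vectors in order of word length. By rotation invariance, each outsider's vector is its projection onto $\operatorname{span}\{z_i:i\in S\}$, plus a vector of norm at most $\sqrt2$ whose direction is uniform in the orthogonal complement.

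Consider a step of $h$ before which all outsiders lie in one class. Let $A$ be the part of $S$ in that class. Write the projection of $\hat v$ onto $\operatorname{span}\{z_i:i\in A\}$ as $\sum_{i\in A}c_iz_i$, and put $t=p^2\sum_{i\in A}c_i$. By (3),
$$X_i=t+c_i\quad(i\in A),\qquad \sum_{i\in A}c_i^2\le\|\hat v\|^2\le4.$$
Also by (3), the projected part of every outsider's vector contributes exactly $t$ to its score. By concentration on the sphere, except with conditional probability $2nNe^{-cD\rho^2}\le1/8$, every outsider's score is within $\rho/2$ of $t$ at every such step. Assume that this holds.

If some step splits the outsiders, their shifted scores at the first such step lie in an interval of length $\rho$ containing a grid point. All of them are then flagged, and $U(h)\le1+4K/\delta-N\le0$.

Otherwise they stay in one class. At a step where some outsider earns a credit, $t\ge\delta p/5$. Each $i\in A$ that stays with the outsiders has $|c_i|\le2/n$. If $J$ members of $A$ leave, Cauchy–Schwarz gives
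$$\frac{\delta}{5p}\le\sum_{i\in A}c_i\le2+2\sqrt J,$$
so $J\ge\delta^2/(400p^2)$. Classes never merge, so there are at most $400p^2n/\delta^2<K$ such steps. Hence $h$ is live. In neither case is $h$ terminal. $\square$

### A.3 HARD-TO-LEARN FUNCTIONS

Each word has a block $x_h=(r_h,y_h)$. Here $r_h$ is a scalar, and $y_h=(y_{h,I})_I$, where $y_{h,I}$ has one coordinate for each label on $I$. With $|\cdot|$ the ordinary Euclidean norm, we use the Euclidean structure
$$\|x\|^2=\sum_h\|x_h\|^2,\qquad\|x_h\|^2=r_h^2+\|y_h\|^2,\qquad\|y_h\|^2=\sum_I\omega_I\alpha_I^4|y_{h,I}|^2.$$
Gradients refer to this structure, which is the standard one after rescaling coordinates. Let $\mathcal C$ be the convex cone on which all coordinates are nonnegative and $|y_{h,I}|\le r_h$ for all $h,I$. On $\mathcal C$ we have $\|y_h\|\le r_h$. Let $\mathcal K_0=\{x\in\mathcal C:\|x\|\le1\}$.

Let $o_I$ be the unit vector with equal positive entries. Put $\iota_\emptyset=1$ and $\iota_{h(v,s)}=y_{h,[Q]}(v)/\sqrt{6n}$. Define
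$$\Gamma_{i,h}=\sum_I\omega_I\Big[\frac{\theta_I}2\sum_va_{i,h}(v)\,y_{h,I}(v)^2+\eta\alpha_I^2\Big\langle y_{h,I},\ r_ho_I+\frac{y_{h,I_0}\otimes y_{h,I_1}}{r_h}\Big\rangle\Big],$$
$$H_i(x)=\sum_h\Big[\frac12U_i(h)\|x_h\|^2+\frac1{20}\|y_h\|^2+\eta\,\Gamma_{i,h}+\eta^2r_h\iota_h\Big].$$
The inner product in $\Gamma_{i,h}$ is the ordinary one, and the tensor term is absent when $|I|=1$. Let $H$ and $\Gamma_h$ be the averages over $i$. Maximizing $\Gamma_h$ assembles a good label from its halves, and the last term of $H_i$ passes weight to the corresponding children.

To define the tensor term everywhere, multiply it by
$$\chi\big((|y_{h,I}|^2+|y_{h,I_0}|^2+|y_{h,I_1}|^2)/r_h^2\big),$$
and set it to zero at $r_h=0$. Here $\chi$ is smooth, equal to $1$ on $[0,4]$ and to $0$ on $[9,\infty)$. This changes neither values nor gradients at points of $\mathcal C$ with $r_h>0$. The term is now homogeneous of degree two, with a universally bounded Hessian in the unweighted norm of its own variables.

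In the weighted norm, the terms containing $U_i$ or $a_{i,h}$ are $C/p$-smooth, because $|a_{i,h}(v)|\le B\alpha_I^4/p$. All other terms together are $\mathcal O(L^4)$-smooth, and $L^4\le1/p$. Also $H_i(0)=0$ and $\|\nabla H_i(0)\|\le1$. For a small constant $c_1$, the functions
$$\varphi_i(x)=-c_1p\,\chi(\|x\|^2)H_i(x)$$
therefore satisfy Assumption 1. Each $\varphi_i$ is determined by $(z_{i,h})_h$.

**Lemma 4.** *Let $x\in\mathcal K_0$, and suppose $\nabla H(x)$ is within $\eta^3$ of the normal cone of $\mathcal K_0$ at $x$. Then $\sum_{h\text{ terminal}}\|x_h\|^2\ge0.9$.*

*Proof.* Write
$$\nabla H(x)=\mu x+\nu+e,\qquad\|e\|\le\eta^3, \tag{4}$$
where $\nu$ is normal to $\mathcal C$ at $x$, $\mu\ge0$, and $\mu=0$ unless $\|x\|=1$. One may scale any block or increase any $r_h$ within $\mathcal C$. So $\langle\nu_h,x_h\rangle=0$, and the $r_h$-coordinate of $\nu$ is nonpositive.

*Step 1: words of high potential receive little weight.* We have $\partial H/\partial r_h\ge(U(h)-\eta^2)r_h+\eta^2\iota_h$. If $U(h)\ge\mu+\frac12$, then (4) gives $\eta^2\iota_h\le\|e_h\|$. Hence
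$$\sum_{h:\ U(h)\ge\mu+1/2}\iota_h^2\le\eta^2. \tag{5}$$
The empty word has $U=\iota=1$, so $\mu>\frac12$ and $\|x\|=1$.

*Step 2: most of the weight has potential at least $\mu-0.06$.* Call $h$ **regular** if $r_h>0$ and
$$\|e_h\|\le10\eta^3r_h,\qquad \iota_h\le10r_h,\qquad\sum_{h'\text{ child of }h}r_{h'}^2\le100r_h^2.$$
Since $\sum_h\iota_h^2\le2$, the other words have $\sum r_h^2\le0.04$, and thus $\sum\|x_h\|^2\le0.08$.

Let $h$ be regular. Lemma 1 gives $|\Gamma_h|\le2r_h^2$. Take the inner product of block $h$ of (4) with $x_h$, and use homogeneity:
$$(\mu-U(h))\|x_h\|^2\le\tfrac1{10}\|y_h\|^2+(4\eta+20\eta^2+10\eta^3)\|x_h\|^2.$$
As $\|y_h\|^2\le\frac12\|x_h\|^2$, this yields
$$U(h)\ge\mu-0.06>0. \tag{6}$$

*Step 3: each regular word assembles a good label.* Fix a regular $h$, and put $Y_I=y_{h,I}/r_h$ and $\tilde e_I=\alpha_I^4e_{h,I}/(\eta r_h)$. The vector $\nu_{h,I}$ is normal to $\{y\ge0:|y|\le r_h\}$. So it equals $\beta_Iy_{h,I}$ minus a nonnegative vector vanishing on the support of $y_{h,I}$, where $\beta_I\ge0$, and $\beta_I=0$ unless $|Y_I|=1$. The $(h,I)$-component of (4) becomes
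$$\theta_I\big(\lambda_I-\bar a(v)\big)Y_I(v)\ge\eta\,\phi_I(v)-\tilde e_I(v),\quad\text{with equality if }Y_I(v)>0, \tag{7}$$
where
$$\lambda_I=\frac{\alpha_I^4}{\eta\theta_I}\big(\beta_I+\mu-U(h)-0.1\big),\qquad \phi_I=\alpha_I^2\,(o_I+Y_{I_0}\otimes Y_{I_1})+\phi_I'.$$
The vector $\phi_I'$ is nonnegative. For $I\ne[Q]$ it comes from the tensor term of the parent interval and has norm at most $2\alpha_I^2$. For $I=[Q]$ it comes from the children of $h$ and has norm at most $10$. Thus $|\phi_I|\le12\theta_I^2$. By (6), $\lambda_I>0$ forces $|Y_I|=1$.

Call $I$ **sound** if $|\tilde e_I|\le\eta\alpha_I^2/2$. Regularity gives $\sum_I\omega_I\alpha_I^{-4}|\tilde e_I|^2\le100\eta^4$, so
$$\sum_{I\text{ not sound}}\omega_I\le400\eta^2. \tag{8}$$
In particular $[Q]$ is sound.

Let $I$ be sound, and let $E=\{v:\bar a(v)\ge\lambda_I\}$. On $E$ the left side of (7) is nonpositive. So the restrictions of $o_I$ and of $Y_{I_0}\otimes Y_{I_1}$ to $E$ both have norm at most $\frac12$. In particular, $E$ contains at most a quarter of the labels. Since $\bar a$ is odd, this implies $\lambda_I>0$, and so $|Y_I|=1$.

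The equality case of (7) gives $|(\lambda_I-\bar a)Y_I|\le13\eta\theta_I$. Consequently,
$$\sum_{v:\ \langle\hat v,\bar u\rangle\ge\Lambda_I}Y_I(v)^2\ge\frac34,\qquad\text{where }\Lambda_I=\lambda_I-26\eta\theta_I-\varepsilon_I. \tag{9}$$
With $\Delta_I=26\eta\theta_I+2\varepsilon_I$, we obtain three bounds for sound $I$.

- Always $\Lambda_I\ge-\Delta_I$, since $\lambda_I>0$.
- If $I=\{l\}$, then $E$ is empty, so $\Lambda_I\ge|\langle g_l,\bar u\rangle|-\Delta_I$.
- If $I_0$ and $I_1$ are sound, then $\Lambda_I\ge\frac12(\Lambda_{I_0}+\Lambda_{I_1})-\Delta_I$. Indeed, by (9), $Y_{I_0}\otimes Y_{I_1}$ has norm at least $\frac34$ on the labels with $\langle\hat v,\bar u\rangle\ge\frac12(\Lambda_{I_0}+\Lambda_{I_1})$, so one of these labels lies outside $E$.

Unroll the third bound from $[Q]$, stopping at singletons and at intervals with an unsound half. By (8), the latter cover at most a fraction $800\eta^2$ of $[Q]$. Lemma 1 and Cauchy–Schwarz now give
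$$\Lambda_{[Q]}\ge(1-\eta)\|\bar u\|-2\sqrt{800}\,\eta-\sum_I\omega_I\Delta_I\ge\|\bar u\|-112\eta.$$

*Step 4: live words carry little weight.* Let $h$ be regular and live. By (6), (9) and Lemma 2, its children with $U\ge\mu+\frac12$ have $\sum\iota_{h'}^2\ge\frac38r_h^2$. By (5), the regular live words therefore have $\sum\|x_h\|^2\le6\eta^2$. Every other regular word is terminal by (6). These words carry at least $1-0.08-6\eta^2\ge0.9$. $\square$

### A.4 PROOF OF THEOREM 2

First let $n$ be large, and suppose $G=G_{\bar\varphi}(x)$ has norm at most $c_1p\eta^3/2$. Put $x^+=x-G/2\in\mathcal K_0$. The vector $G-\nabla\bar\varphi(x)$ is normal to $\mathcal K_0$ at $x^+$, and it is within $\frac32\|G\|$ of $-\nabla\bar\varphi(x^+)=c_1p\nabla H(x^+)$. So Lemma 4 applies to $x^+$. Since $\|x-x^+\|\le\eta$, we get $\sum_{h\text{ terminal}}\|x_h\|^2\ge\frac12$.

The point $x$ is a function of $\mathcal Z$. By Lemma 3, this sum has conditional mean at most $\frac18$, and Markov's inequality completes the proof for large $n$.

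For the remaining bounded $n$, use the following family.

**Lemma 5.** *Let $\varphi_i(x)=\cos(x-\vartheta_i)$ on $\mathbb R$, with independent uniform phases. This family is $(\delta,c/\sqrt n)$-hard for every $n$.*

*Proof.* Given the functions in $S$, the number $n\bar\varphi'(x)$ is a constant plus a sum of $j\ge\delta n$ independent copies of $\sin\vartheta_1$. For a small universal $c'$, every interval of length $c'\sqrt j$ has probability at most $\frac14$. This follows from the Berry–Esseen theorem for large $j$, and from the absence of atoms for the finitely many other $j$. $\square$

### A.5 PROOF OF THEOREM 1

Let $n=\lceil m/(1-\delta/4)\rceil$, so that $n\le2m$ and $n\le(1-\delta/2)w$. We show that any $(\delta/4,\gamma)$-hard family of $n$ functions on $\mathcal K_0$, with $\gamma\le1$, gives
$$\mathbb E[\mathfrak R_w(T)]\ge c\gamma^2\min\{T,wV/m\}, \tag{10}$$
using $\mathcal O(\log(b+kw))$ additional unconstrained coordinates. Theorem 2 then implies Theorem 1.

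*Selecting a copy.* By the Gilbert–Varshamov bound there is a code $\Theta\subseteq\{0,\pi/2\}^{d'}$ with relative distance at least $\frac14$, size at least $24(b+kw)$, and $d'=\mathcal O(\log(b+kw))$. For $\vartheta\in\Theta$, define
$$\psi_\vartheta(x')=\frac1{d'}\sum_l\cos(\sqrt{d'}x'_l-\vartheta_l),\qquad R_\vartheta=\|\nabla\psi_\vartheta\|^2=\frac1{d'}\sum_l\sin^2(\sqrt{d'}x'_l-\vartheta_l).$$
Distinct codewords satisfy $R_\vartheta+R_{\vartheta'}\ge\frac14$, so the **cells** $\{R_\vartheta<\frac18\}$ are disjoint. The first two derivatives of $R_\vartheta$ have norm at most $2$.

Take a smooth $\zeta$ equal to $1$ on $[0,\frac1{16}]$ and to $0$ on $[\frac1{10},\infty)$. With an independent copy $(\varphi_i^\vartheta)_i$ of the hard family for each codeword, put
$$\Phi_i(x',x)=c_2\sum_{\vartheta\in\Theta}\zeta(R_\vartheta(x'))\,\varphi_i^\vartheta(x).$$
For a small constant $c_2$, each $\Phi_i$ satisfies Assumption 1 and $\|\nabla\Phi_i\|\le\delta/64$. The domain is $\mathbb R^{d'}\times\mathcal K_0$.

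*The loss sequence.* Let $\ell=\lfloor(1-\delta/2)w/n\rfloor$ and $\ell'=\lceil\delta w/8\rceil$. Then $n\ell\ge w/4$ and $\ell'\le\delta w/4$. Use $\lfloor T/(2w)\rfloor$ independent episodes of length $2w$. An episode presents $\Phi_1,\dots,\Phi_n$ for $\ell$ rounds each, and then $\psi_\vartheta$ for $\ell'$ rounds, where $\vartheta$ is uniform in $\Theta$. All other losses are zero.

In rounds $n\ell+\ell',\dots,w$ of the episode, of which there are at least $\delta w/4$,
$$F_t=\frac{n\ell}w\bar\Phi+\frac{\ell'}w\psi_\vartheta.$$
Fix such a round and let $(x',x)$ be the point played. Say that the agent **succeeds** if $\|G_{\bar\varphi^\vartheta}(x)\|\le\gamma$. If $R_\vartheta(x')\ge\frac1{16}$, the $x'$-gradient of $F_t$ has norm at least $\delta/32-\delta/64$. Otherwise (2) gives $\|G_{F_t}\|\ge\frac{c_2}4\|G_{\bar\varphi^\vartheta}(x)\|$. So failure costs at least $c\gamma^2$.

We show that failure has probability at least $\frac14$. Condition on the seed and on earlier episodes. Let $S$ index the $\Phi_i$ held after round $n\ell$, so $|S|\le m\le(1-\delta/4)n$.

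*Oracle agents.* The at most $kw$ calls made up to round $n\ell$ are independent of $\vartheta$. With probability at least $\frac12$, none lies in the cell of $\vartheta$. On this event, condition on the transcript, on $\vartheta$, and on all other copies. Then $S$ is fixed, the copy $\varphi^\vartheta$ retains its law, and $x$ is a function of $(\varphi_i^\vartheta)_{i\in S}$. The agent fails with conditional probability at least $\frac34$.

*Full-information agents.* After round $n\ell$, the bit string and the set of buffered indices take at most $2^{b+2w}$ values. Fix one value, which determines $S$. For each $\vartheta$, consider the point that would be played if the agent continued from this value and received $\psi_\vartheta$.

These points are functions of $(\varphi_i^{\vartheta'})_{i\in S,\vartheta'\in\Theta}$. Given those functions, the successes for different $\vartheta$ are independent, each with probability at most $\frac14$. By Hoeffding's inequality, half or more of them occur with probability at most $e^{-|\Theta|/8}$. By a union bound, with probability at least $\frac12$ no value succeeds on half of $\Theta$. The true $\vartheta$ is independent of the copies and of the value, so the agent fails with probability at least $\frac14$.

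*The variation budget.* The expected regret so far is at least $c\gamma^2T$. Let $\lambda=\min\{1,\ell V/(2T)\}$. Replace each loss $f$ by $\lambda f(\cdot/\sqrt\lambda)$ and scale the domain by $\sqrt\lambda$. This preserves Assumption 1 and multiplies the regret by $\lambda$. Each episode now has variation at most $2(n+1)\lambda\le2wV/T$, so the total is at most $V$. Since $\ell\ge w/(8m)$, (10) holds for the random sequence, and hence for one of its realizations. $\square$

### A.6 PROOF OF THEOREM 3

We first record the standard estimate for one epoch.

**Lemma 6.** *Let $F$ be $1$-smooth. Suppose $\nabla\tilde f(z)$ has variance at most $\sigma^2$, and $\nabla\tilde f(z)-\nabla\tilde f(z')$ has variance at most $4\|z-z'\|^2$. Then*
$$\sum_{j<q}\mathbb E\|G_F(z_j)\|^2\le20\,\mathbb E[F(z_0)-F(z_q)]+12\sigma^2/q.$$

*Proof.* Put $e_j=v_j-\nabla F(z_j)$ and $d_j=z_{j+1}-z_j$. The projection gives $\langle v_j,d_j\rangle\le-2\|d_j\|^2$, so smoothness yields
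$$F(z_{j+1})\le F(z_j)-\|d_j\|^2+\tfrac12\|e_j\|^2.$$
The $e_j$ form a martingale, so $\mathbb E\|e_j\|^2\le\sigma^2/q^2+\frac1q\sum_{l<j}\mathbb E\|d_l\|^2$. With $\Sigma=\sum_{j<q}\mathbb E\|d_j\|^2$, it follows that
$$\sum_{j<q}\mathbb E\|e_j\|^2\le\sigma^2/q+\Sigma,\qquad \Sigma\le2\,\mathbb E[F(z_0)-F(z_q)]+\sigma^2/q.$$
Finally, $\|G_F(z_j)\|^2\le8\|d_j\|^2+2\|e_j\|^2$. $\square$

Let $m\ge10$. Algorithm 1 holds at most $w/\ell+2\le m/2$ anchors and $5q^3\le m/2$ sampled losses. In each fixed round its samples are independent with mean $F_{t-1}$, and its starting point does not depend on them. Put
$$\lambda_t=\frac1w\sum_{i=t-w}^{t-1}\|f_i-f_{i^*}\|_\infty.$$
Since $\|A_t-F_{t-1}\|_\infty\le\lambda_t$, the initial optimality gap is at most $2\lambda_t+1/T$. By (1) we may take $\sigma^2=8\lambda_t$. Summing Lemma 6 over the $q$ epochs gives
$$\mathbb E\|G_{F_{t-1}}(x_t)\|^2\le\mathcal O\big((\lambda_t+1/T)/q^2\big).$$
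Moreover $\sum_t\lambda_t\le\min\{2T,\ell V\}$, with $\ell\le5w/m$ and $q^2=\Omega(m^{2/3})$. By (1) and (2), passing from $F_{t-1}$ to $F_t$ doubles the bound and adds at most
$$\frac{16}{w^2}\sum_t\|f_t-f_{t-w}\|_\infty\le\frac{16}{w^2}\min\{2T,wV\}.$$
This is within the claimed bound because $m\le w$.

For $m<10$, one projected gradient step shows that
$$\|G_{F_t}(x_t)\|^2\le3\big(F_t(x_t)-\inf_{\mathcal K}F_t\big)\le6\|F_t-f_{t-1}\|_\infty+3/T.$$
The sum over $t$ is $\mathcal O(\min\{T,wV\})$. $\square$

## B PROOFS OF SECTION 4

### B.1 PROOF OF THEOREM 4

Apply (10) to the family of Lemma 5, for which $\mathcal K_0=\mathbb R$ and $\gamma^2=\Omega(1/m)$. The case $m=1$, $\delta=\frac12$ also covers agents with no buffer.

For the upper bound, Guan et al. (2024, Theorem 2) show that online gradient descent with unit stepsize satisfies $\sum_t\|\nabla f_t(x_t)\|^2=\mathcal O(1+V)$ under Assumption 1. By (1),
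$$\sum_t\|\nabla F_t(x_t)-\nabla f_t(x_t)\|^2\le8\sum_t\|F_t-f_t\|_\infty\le8wV.$$
The regret is thus $\mathcal O(wV)$, and it is at most $4T$ by (1). $\square$

### B.2 PROOF OF THEOREM 5

A phase has $\tau\ge m/q\ge30q^2$ rounds, which suffices for an epoch. At any time, at most $w/\tau+2\le3q$ phases have samples in storage. The buffer therefore holds at most $15q^3\le m$ losses.

Since $\tau\le2w/q$, for $0\le t-s\tau\le2\tau$ we have
$$\|F_{(s+1)\tau}-F_{s\tau}\|_\infty\le4/q,\qquad\|\nabla F_t-\nabla F_{s\tau}\|\le16/q. \tag{11}$$
As $F_0=0$, phases $0$ and $1$ cost $\mathcal O(q^{-2})$ per round.

Let $J\le T/\tau$ be the number of completed epochs. Each uses samples independent of its starting point, so Lemma 6 applies with $\sigma^2=4$. By the first bound in (11), the decreases of the successive objectives sum to at most $2+4J/q$. A uniformly random iterate of each epoch is played for at most $\tau$ rounds. With (2) and the second bound in (11), we obtain
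$$\mathbb E[\mathfrak R_w(T)]\le\frac{2\tau}q\Big(20\Big(2+\frac{4J}q\Big)+\frac{48J}q\Big)+\mathcal O\Big(\frac T{q^2}\Big)=\mathcal O\Big(\frac{w+T}{q^2}\Big)=\mathcal O\Big(\frac T{m^{2/3}}\Big).\qquad\square$$
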